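\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\title{Virtual Holonomic Constraints near Singular Oscillations:\\
The Price of Controlled Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surov has shown that some periodic motions of mechanical systems with one degree of underactuation lie on no controlled invariant virtual holonomic constraint (VHC). We ask what it costs to replace such a motion by a nearby one that does. We consider back-and-forth oscillations that avoid all equilibrium configurations and have finitely many singular instants per period. A periodic motion on a controlled invariant VHC that follows such an oscillation within a small distance $\eps$, in time at most $T$, needs a mean control of at least $c(\eps^{-1}+\eps^{-3}T^{-2})$. This order is attained when, at every point of the path, the actuated distribution is non-involutive and a certain quadratic form is indefinite. If the form is definite somewhere and $T\le c/\eps$, the cost is at least $T^{-2}\exp(c\eps^{-2})$, and the order of this exponent is sharp. If the distribution is integrable, no such motion exists. The tic-toc maneuver of the Planar Vertical Take-Off and Landing (PVTOL) aircraft has peak thrust $\sqrt5$. With unrestricted torque, the least peak thrust of its replacements is asymptotic to $(3-\sqrt5)\,\eps^{-3}T^{-2}$ as $\eps$ and $\eps T$ tend to zero.
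\end{abstract}

\section{Introduction}

We study Euler--Lagrange systems
\begin{equation}\label{eq:sys}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=B(q)u,\qquad q\in\R^n,\quad u\in\R^{n-1},
\end{equation}
with smooth coefficients. The inertia matrix $M$ is positive definite, $C$ is its Coriolis matrix, and $B$ has rank $n-1$. A \emph{trajectory} is a solution with $q\in C^2$ and $u\in C^0$. We fix a smooth, nowhere vanishing row vector $B_\perp$ with $B_\perp B=0$ and put
\[
\omega=B_\perp M,\qquad g=B_\perp G,\qquad p=\omega(q)\dot q .
\]
Thus $p$ is the unactuated momentum, and the system can be held at rest exactly where $g=0$.

A common way to plan motions of~\eqref{eq:sys} is to confine $q$ to a curve $q=\phi(\theta)$, called a \emph{virtual holonomic constraint} (VHC). By~\cite{SPC}, $\phi(\theta(t))$ is a trajectory exactly when $\theta$ solves the \emph{reduced dynamics}
\begin{equation}\label{eq:red}
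\alpha(\theta)\ddot\theta+\beta(\theta)\dot\theta^2+\gamma(\theta)=0,
\end{equation}
where $\alpha=\omega(\phi)\phi'$, $\beta=\omega(\phi)\phi''+B_\perp(\phi)C(\phi,\phi')\phi'$ and $\gamma=g(\phi)$. Much of the literature follows Maggiore and Consolini~\cite{MC} in asking more of the constraint.

\begin{defn}\label{def:vhc}
Let $h:\R^n\to\R^{n-1}$ be smooth, with $\operatorname{rank}dh=n-1$ on $h^{-1}(0)$. The relation $h(q)=0$ is a \emph{controlled invariant VHC} if some smooth feedback makes $\Gamma=\{(q,\dot q):h(q)=0,\ dh(q)\dot q=0\}$ positively invariant.
\end{defn}

Surov~\cite[Theorem~2]{Surov} proved that a trajectory lies on no such VHC if, at some instant, $p=0$, $\dot q\neq0$ and $g\ne0$. His examples are periodic solutions of~\eqref{eq:red} that cross a zero of $\alpha$, obtained by the method of~\cite{SGS}. After a shift of time they belong to the following class.

\begin{defn}\label{def:osc}
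A \emph{singular oscillation} is a $T_*$-periodic trajectory with $q_*(-t)=q_*(t)$, such that $g\neq0$ on the path $\cP=q_*(\R)$ and the momentum $p_*$ has finitely many zeros per period. We choose the sign of $B_\perp$ so that $g>0$ on $\cP$.
\end{defn}

Surov's theorem concerns exact reproduction of a trajectory. It leaves open the possibility that a slightly different motion satisfies Definition~\ref{def:vhc} and serves equally well. To examine this, we allow an error in configuration and an arbitrary change of timing.

\begin{defn}\label{def:sub}
An \emph{$(\eps,T)$-substitute} for $q_*$ is a trajectory $(q,u)$ with a period $\tau\le T$ that lies on a controlled invariant VHC and satisfies
\[
\|q(t)-q_*(\sigma(t))\|\le\eps\quad\text{for all }t,
\]
for some nondecreasing $\sigma\in C^1$ with $\sigma(t+\tau)=\sigma(t)+T_*$. Its \emph{mean effort} is $\bar u=\frac1\tau\int_0^\tau|u|\,dt$.
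\end{defn}

Our aim is to determine how far the exclusion in~\cite{Surov} extends to substitutes. The main result, Theorem~\ref{thm:lower}, shows that for every singular oscillation and all small $\eps$,
\[
\bar u\ \ge\ c\left(\eps^{-1}+\eps^{-3}T^{-2}\right).
\]
Hence, under any actuator limit, Definition~\ref{def:vhc} excludes a whole neighborhood of $q_*$. The theorem also gives conditions under which the effort is exponential in $\eps^{-2}$, and conditions under which no substitute exists. Theorem~\ref{thm:upper} matches these bounds by constructions, under nondegeneracy assumptions along $\cP$. In particular, for the PVTOL aircraft without actuator limits, the exclusion extends to no neighborhood at all.

Section~\ref{sec:pvtol} treats the PVTOL aircraft, for which we find the exact leading constant of the peak thrust. Section~\ref{sec:lower} proves the general lower bounds, and Section~\ref{sec:upper} gives the construction. Section~\ref{sec:examples} completes the PVTOL analysis and shows that every regime occurs. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss earlier work and the limits of our results.

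\subsection*{Notation}
\begin{itemize}
\item $L_v\omega(q)$ is the derivative of the row vector $\omega$ in the direction $v$.
\item $D_q=\ker\omega(q)=\mathrm{Im}[M^{-1}(q)B(q)]$ is the \emph{actuated distribution}.
\item We use the forms
\begin{align*}
S_q(v)&=L_v\omega(q)\,v-B_\perp(q)C(q,v)v,\\
\Omega_q(v,w)&=L_v\omega(q)\,w-L_w\omega(q)\,v .
\end{align*}
Then $\beta=\alpha'-S_\phi(\phi')$, and every trajectory satisfies
\begin{equation}\label{eq:p}
\dot p=S_q(\dot q)-g(q).
\end{equation}
\item We call $S$ \emph{definite} or \emph{indefinite} at $q$ when its restriction to $D_q$ is so. We call $D$ \emph{non-involutive} at $q$ when the restriction of $\Omega_q$ to $D_q$ is nonzero. These properties do not depend on the choice of $B_\perp$.
\item $\ell_*=\int_0^{T_*}\max(p_*,0)\,dt$. It is positive, since $p_*$ is odd and has isolated zeros.
\item Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the system and on $q_*$, but not on $\eps$, $T$ or the substitute. The norm in Definition~\ref{def:sub} is Euclidean unless stated otherwise. Changing it affects only constants.
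\end{itemize}

\section{Motivating Example: Replacing the Tic-Toc Maneuver}\label{sec:pvtol}

The PVTOL model used in~\cite{Surov} is
\begin{equation}\label{eq:pvtol}
\ddot x=-u_1\sin\psi,\qquad \ddot z=u_1\cos\psi-1,\qquad \ddot\psi=u_2 ,
\end{equation}
with thrust $u_1$ and torque $u_2$ of either sign. Write $r=(x,z)$, $\mathbf e=(-\sin\psi,\cos\psi)$ and $\mathbf n=(\cos\psi,\sin\psi)$. Then $p=\mathbf n\cdot\dot r$ and $g=\sin\psi$. The symmetry $(\psi,u_1)\mapsto(\psi+\pi,-u_1)$ lets us assume $g>0$ on $\cP$. For this system we measure errors by $\|(r,\psi)\|=\max(|r|,|\psi|)$.

The tic-toc maneuver is
\[
x=\cos t,\qquad z=-\tfrac12x^2,\qquad \psi=\tfrac\pi2-\arctan 2x .
\]
Its thrust $x\sqrt{1+4x^2}$ has peak value $\sqrt5$. Along it $g=(1+4x^2)^{-1/2}$ and $p_*=\frac14\frac{d}{dt}\sqrt{1+4x^2}$. It is therefore a singular oscillation with $\ell_*=(\sqrt5-1)/2$.

\begin{prop}\label{prop:pvtol}
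Let $q_*$ be a singular oscillation of~\eqref{eq:pvtol}, and let $U(\eps,T)$ be the infimum of $\max|u_1|$ over its $(\eps,T)$-substitutes. For small $\eps$ and all $T>0$,
\begin{equation}\label{eq:pvlow}
1+U(\eps,T)\ \ge\ \frac{2\ell_*^2-O(\sqrt\eps)}{\eps^3T^2}.
\end{equation}
Moreover, $\eps^3T^2\,U(\eps,T)\to2\ell_*^2$ as $\eps\to0$ and $\eps T\to0$. For the tic-toc maneuver the limit is $3-\sqrt5$.
\end{prop}

Our lower bounds use Definition~\ref{def:vhc} only through the next lemma. It holds for every system~\eqref{eq:sys}, and its first step is Surov's obstruction.

\begin{lem}\label{lem:sign}
If a periodic trajectory lies on a controlled invariant VHC and stays in $\{g>0\}$, then its momentum $p$ never vanishes.
\end{lem}

\begin{proof}
Suppose that $p(t_0)=0$ and $\dot q(t_0)\ne0$. Then the line $\ker dh(q(t_0))$ is spanned by $\dot q(t_0)$ and lies in $\ker\omega$. The closed-loop solution starting at $(q(t_0),0)$ stays in $\Gamma$, so its initial acceleration $w$ belongs to this line. Thus $\omega w=0$, whereas~\eqref{eq:sys} gives $\omega w=-g\neq0$.

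Hence $\dot q=0$ at every zero of $p$, and there $\dot p=-g<0$ by~\eqref{eq:p}. A periodic function with negative derivative at each of its zeros has no zeros.
\end{proof}

Reversing time turns a substitute into another one, with phase $-\sigma(-t)$ and the opposite sign of $p$. In the lower bounds we may therefore assume $p<0$.

\begin{proof}[Proof of~\eqref{eq:pvlow}]
We need an elementary inequality of Landau--Kolmogorov type (cf.~\cite{BN}). If a scalar $C^2$ function satisfies $|y|\le\eps'$ and $|\ddot y|\le W$ on an interval $I$, then
\begin{equation}\label{eq:landau}
\int_I|\dot y|\,dt\le |I|\sqrt{W\eps'/2}+4\eps' .
\end{equation}
Indeed, consider a component of $\{\dot y\ne0\}$ of length $l$ with $\dot y=0$ at both ends. On it $y$ changes by at most $\min(2\eps',Wl^2/4)\le l\sqrt{W\eps'/2}$. There are at most two other components, and each contributes at most $2\eps'$.

Now take a substitute and put $W=1+\max|u_1|$. Divide the finitely many intervals of one period on which $p_*>0$ into $O(\eps^{-3/2})$ pieces $[s_k,s_{k+1}]$ of length at most $\eps^{3/2}$. Choose $t_k$ with $\sigma(t_k)=s_k$, and let $\mathbf e_k,\mathbf n_k$ be the values of $\mathbf e,\mathbf n$ at $q_*(s_k)$. On $[t_k,t_{k+1}]$ the functions
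\[
y_k=\mathbf e_k\cdot(r-r_*(s_k)),\qquad b_k=\psi-\psi_*(s_k)
\]
are bounded by $\eps'=\eps+O(\eps^{3/2})$, and $|\ddot y_k|\le W$. Since $p=\cos b_k\,(\mathbf n_k\cdot\dot r)+\sin b_k\,\dot y_k$ is negative,
\[
\mathbf n_k\cdot\dot r\le\tan\eps'\,|\dot y_k| .
\]
Integrate this and sum over $k$. The left side gives $\sum\mathbf n_k\cdot(r(t_{k+1})-r(t_k))$. Summation by parts shows that replacing each $r(t_k)$ by $r_*(s_k)$ changes this sum by $O(\eps)$. The resulting sum is $\ell_*+O(\eps^{3/2})$. By~\eqref{eq:landau},
\[
\ell_*-O(\eps)\le\tan\eps'\left(T\sqrt{W\eps'/2}+O(\eps^{-1/2})\right),
\]
which gives~\eqref{eq:pvlow}.
\end{proof}

The matching upper bound is proved in Section~\ref{sec:pvup}.

\section{Lower Bounds on Control Effort}\label{sec:lower}

We now return to the general system~\eqref{eq:sys}.

\begin{thm}\label{thm:lower}
For every singular oscillation there are $c,\eps_0>0$ such that the following hold for all $0<\eps\le\eps_0$ and $T>0$.
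\begin{itemize}
\item[(a)] Every $(\eps,T)$-substitute has $\bar u\ge c\,(\eps^{-1}+\eps^{-3}T^{-2})$.
\item[(b)] If $S$ is definite at some point of $\cP$ and $T\le c/\eps$, every $(\eps,T)$-substitute has $\bar u\ge T^{-2}\exp(c\,\eps^{-2})$.
\item[(c)] If $S$ is definite at every point of $\cP$ and $T\le c/\eps$, there is no $(\eps,T)$-substitute.
\item[(d)] If $D$ is integrable near some point of $\cP$, there is no $(\eps,T)$-substitute. This is always the case when $n=2$.
\end{itemize}
\end{thm}

\begin{proof}
Take a substitute with $m:=-p>0$. It stays in a fixed compact neighborhood of $\cP$, where $g\asymp1$ and $|\ddot q|\lesssim1+|u|+|\dot q|^2$.

\emph{Step 1: the substitute is long.} Let $I=[t_1,t_2]$ with $|I|\le\tau$, and put $\Lambda_I=\int_I|\dot q|\,dt$. Write $\hat q=q_*\circ\sigma$ and $\xi=q-\hat q$. Since $\sigma$ is monotone, $\hat q$ has length $O(1)$ on $I$. We have
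\[
\omega(q)\dot q-\omega(\hat q)\dot{\hat q}=\bigl(\omega(q)-\omega(\hat q)\bigr)\dot q+\omega(\hat q)\dot\xi .
\]
Integrating over $I$, with the last term integrated by parts, gives
\[
\Bigl|\int_I m\,dt+\int_{\sigma(t_1)}^{\sigma(t_2)}p_*\,ds\Bigr|\lesssim\eps(1+\Lambda_I).
\]
Fix a nontrivial closed interval $E$ on which $p_*>0$. Because $q_*$ is even and $p_*$ is odd with isolated zeros, $q_*(E)$ can be placed in any given open set meeting $\cP$. If $\sigma(I)=E$, we obtain
\begin{equation}\label{eq:long}
\Lambda_I\gtrsim\eps^{-1},\qquad \int_I m\,dt\lesssim\eps\Lambda_I .
\end{equation}
The same bounds hold when $I$ is a full period, since $p_*$ has zero mean.

\emph{Step 2: it turns often.} Cut one period into $N$ time intervals $I_k$, on each of which $q$ has the same length $l\in[6\eps,12\eps]$. By~\eqref{eq:long},
\begin{equation}\label{eq:N}
N\gtrsim\eps^{-2},\qquad\int_0^\tau m\,dt\lesssim\eps^2N .
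\end{equation}
Put
\[
\tau_k=|I_k|,\quad V_k=\max_{I_k}|\dot q|,\quad J_k=\int_{I_k}(1+|u|)\,dt,\quad J=\sum_kJ_k=\tau(1+\bar u).
\]
Note that $\tau_kV_k\ge l$. Call $I_k$ \emph{turning} if $\int_{I_k}|\ddot q|\,dt\ge V_k/2$, and \emph{straight} otherwise.

On a straight interval, $\dot q$ stays within $V_k/2$ of a vector of length $V_k$. So $q$ is displaced by at least $\tau_kV_k/2\ge3\eps$. This has two consequences. First, $\tau_kV_k\le2l$. Second, $\hat q$ is displaced by at least $\eps$, so there are only $O(\eps^{-1})$ straight intervals. For small $\eps$, at least $N/2$ intervals are turning.

On a turning interval, $V_k\lesssim J_k+\int_{I_k}|\dot q|^2dt\le J_k+lV_k$. Hence $V_k\lesssim J_k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:J}
J\gtrsim\sum_{\text{turning}}\frac{l}{\tau_k}\gtrsim\frac{\eps N^2}{\tau}.
\end{equation}
Together with~\eqref{eq:N}, this gives $1+\bar u\gtrsim\eps^{-3}T^{-2}$.

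\emph{Step 3: slow motion is also costly.} Multiply~\eqref{eq:p} by $\chi(t)=\operatorname{dist}(t,\partial I_k)$ and integrate over $I_k$:
\[
\tau_k^2\lesssim\int_{I_k}\chi g\,dt=\int_{I_k}\bigl(\dot\chi\,p+\chi S_q(\dot q)\bigr)dt\lesssim\int_{I_k}m\,dt+\eps\,\tau_kV_k .
\]
For both kinds of interval, $\tau_kV_k\lesssim\eps+\tau_kJ_k$. Take square roots and sum over $k$. The Cauchy--Schwarz inequality, \eqref{eq:N} and~\eqref{eq:J} give
\[
\tau\lesssim\Bigl(N\int_0^\tau m\,dt\Bigr)^{1/2}+\eps N+\sqrt{\eps\tau J}\lesssim\eps N+\sqrt{\eps\tau J}\lesssim\sqrt{\eps\tau J}.
\]
Thus $1+\bar u\gtrsim\eps^{-1}$. In particular $\bar u\ge1$ for small $\eps$, and (a) follows.

\emph{Step 4: definite forms.} For (b), choose $E$ so that $S$ is definite on $q_*(E)$, and take $I$ with $\sigma(I)=E$. For (c), let $I$ be a full period. In both cases there are a fixed sign and constants $c_1,c_2>0$ such that
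\[
\pm S_q(\dot q)\ge c_1|\dot q|^2-c_2m^2\quad\text{on }I .
\]
Put $w=m+1/T$. By~\eqref{eq:p},
\[
\mp\frac{d}{dt}\ln w\ge c_1\frac{|\dot q|^2}{w}-c_2m-gT .
\]
By~\eqref{eq:long}, $\int_Iw\,dt\le1+\int_Im\,dt\lesssim\eps\Lambda_I$. Therefore
\[
\int_I\frac{|\dot q|^2}{w}\,dt\ge\frac{\Lambda_I^2}{\int_Iw\,dt}\gtrsim\frac{\Lambda_I}{\eps}.
\]
The other two terms integrate to $O(\eps\Lambda_I)+O(T^2)$. If $T\le c/\eps$ with $c$ small, it follows that
\[
\bigl|\ln w(t_2)-\ln w(t_1)\bigr|\ge c_3\,\eps^{-2}
\]
for some $c_3>0$. Over a full period the left side is zero, which proves (c).

In case (b), the bound $w\ge1/T$ gives $\max m\ge(e^{c_3/\eps^2}-1)/T$. The energy balance $\frac{d}{dt}\frac12\dot q^\top M\dot q=\dot q^\top(Bu-G)$ shows that $(\dot q^\top M\dot q)^{1/2}$ varies by $O(J)$ over a period. On a turning interval it is itself $O(J)$. Hence $\max m\lesssim J\le2T\bar u$, and (b) follows after decreasing $c$ and $\eps_0$.

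\emph{Step 5: integrable distributions.} Near the given point write $\omega=\varkappa\,dF$ with $\varkappa>0$. Choose $E$ with $q_*(E)$ in this neighborhood, and $I$ with $\sigma(I)=E$. Then $F(q)$ decreases on $I$, while $F(q_*)$ increases on $E$ by a fixed positive amount. The two increments differ by $O(\eps)$, which is impossible for small $\eps$. This proves (d).
\end{proof}

\section{Constraints That Attain the Bounds}\label{sec:upper}

\begin{thm}\label{thm:upper}
Let $q_*$ be a singular oscillation, and let $D$ be non-involutive at every point of $\cP$. There are $c',\eps_0>0$ such that, for $0<\eps\le\eps_0$, an $(\eps,T)$-substitute with the stated bound exists in each of the following cases.
\begin{itemize}
\item[(a)] If $S$ is indefinite at every point of $\cP$, then for every $T>0$,
\[
\max|u|\le c'(\eps^{-1}+\eps^{-3}T^{-2}).
\]
\item[(b)] If $S$ is indefinite at some point of $\cP$, then for every $T>0$,
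\[
\max|u|\le(1+T^{-2})\exp(c'\eps^{-2}).
\]
\item[(c)] If $S_q$ takes a positive value on $D_q$ for every $q\in\cP$, then for every $T\ge c'/\eps$,
\[
\max|u|\le c'\eps^{-1}.
\]
\end{itemize}
In each case the substitute is exponentially orbitally stable under a feedback that linearizes the constraint output $h(q)$.
\end{thm}

Part (a) matches Theorem~\ref{thm:lower}(a), for both the mean and the peak effort. Part (b) shows that the order of the exponent in Theorem~\ref{thm:lower}(b) is sharp. Part (c) shows that the threshold $T\asymp\eps^{-1}$ in Theorem~\ref{thm:lower}(c) is sharp, because a form that is definite along all of $\cP$ must be positive. To see this, note that $p_*$ has a zero with $\dot p_*\ge0$. There $\dot q_*\in D$, and $S(\dot q_*)\ge g>0$ by~\eqref{eq:p}.

The constraint will consist of about $\eps^{-2}$ loops of size about $\eps$. The area of each loop advances the curve along $\cP$ while $\alpha$ stays negative. The shape of the loops sets the speed of the resulting motion.

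\subsection{Templates and Cells}

Let $\bar q=q_*\circ\varsigma$, where $\varsigma$ is a smooth increasing diffeomorphism of $\R$ with $\varsigma(s+P)=\varsigma(s)+T_*$ for some $P>0$. The identity suffices for Theorem~\ref{thm:upper}. Fix a constant $A>\max\omega(\bar q)\bar q'$, which is necessarily positive, and put
\[
\mu(s)=A-\omega(\bar q(s))\bar q'(s)>0,\qquad Z=\omega^\top/|\omega|^2,\qquad\Pi=\mathrm{Id}-Z\omega .
\]
Then $\mu\in C^1$, and $\Pi(q)$ projects onto $D_q$ along $Z(q)$.

A \emph{loop} at $q$ is a smooth map $\eta:[0,1]\to D_q$ that vanishes near $0$ and $1$. Define
\[
\cA(\eta)=-\int_0^1L_\eta\omega(q)\,\eta'\,d\theta=\frac12\int_0^1\Omega_q(\eta',\eta)\,d\theta,\qquad
\cS(\eta)=\int_0^1S_q(\eta')\,d\theta .
\]
A \emph{template} is a loop with $\cA(\eta)=A$. It is \emph{adjustable} if some loop $\zeta$ satisfies $d\cA(\eta)\zeta=0$ and $d\cS(\eta)\zeta\ne0$.

A \emph{cell} with data $(s,\rho)$, $\rho>0$, is a $C^2$ arc $\phi(\theta)=\bar q(s)+\rho X(\theta)$, $0\le\theta\le1$, with three properties:
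\begin{itemize}
\item it runs from $\bar q(s)$ to $\bar q(s+\rho^2)$;
\item $\alpha=\omega(\phi)\phi'=-\rho^2\mu(s+\rho^2\theta)$;
\item $\phi'$ is parallel to $Z(\phi)$ near both ends.
\end{itemize}
Since $\beta=\alpha'-S_\phi(\phi')$, on a cell we have
\begin{equation}\label{eq:kappa}
\kappa:=\frac{2\beta}{\alpha}=\frac{2S_\phi(X')+2\rho^2\mu'(s+\rho^2\theta)}{\mu(s+\rho^2\theta)} .
\end{equation}
We call $\int_0^1\kappa\,d\theta$ the \emph{damping} of the cell.

\begin{lem}\label{lem:cell}
Let $\eta$ be a template at $q_0=\bar q(s_0)$, let $\nu_0=2\cS(\eta)/\mu(s_0)$, and let $\delta>0$. For all $(s,\nu,\rho)$ close enough to $(s_0,\nu_0,0)$ with $\rho>0$, there is a cell with data $(s,\rho)$ and $\|X-\eta\|_{C^2}\le\delta$. If $\eta$ is adjustable, the cell can be chosen with damping $\nu$.
\end{lem}

\begin{proof}
Assume first that $\eta$ is adjustable. Take a smooth function $\chi$ with compact support in $(0,1)$ and integral one. For unknowns $(y_0,y_1,y_2)\in D_{q_0}\times\R^2$ put $v=\chi y_0+(1+y_1)\eta'+y_2\zeta'$. Solve
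\begin{equation}\label{eq:X}
X'=\Pi(\phi)v-\rho\,\mu(s+\rho^2\theta)Z(\phi),\qquad X(0)=0,
\end{equation}
where $\phi=\bar q(s)+\rho X$. The last two properties of a cell then hold.

With $\Delta=\int_0^1\bar q'(s+\rho^2\theta)\,d\theta$, impose the equations
\begin{align*}
\Pi(q_0)\bigl(X(1)-\rho\Delta\bigr)&=0,\\
-\int_0^1\Bigl(\mu(s+\rho^2\theta)+\frac{\omega(\phi)-\omega(\bar q(s))}{\rho}\,X'\Bigr)d\theta&=\omega(\bar q(s))\Delta,\\
\int_0^1\kappa\,d\theta&=\nu .
\end{align*}
For $\rho>0$ the left side of the second equation equals $\omega(\bar q(s))X(1)/\rho$. Since $\omega(\bar q(s))Z(q_0)\ne0$ for $s$ near $s_0$, the first two equations say that $X(1)=\rho\Delta$. This is the condition $\phi(1)=\bar q(s+\rho^2)$.

The difference quotient extends smoothly to $\rho=0$, with value $L_X\omega(\bar q(s))$. Using~\eqref{eq:kappa} for $\kappa$, all three equations and their derivatives in the unknowns are thus jointly continuous up to $\rho=0$.

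At $(s_0,\nu_0,0)$ we have $X'=v$, and the first equation reads $y_0=0$. When $y_0=0$, the other two read $\cA(X)=A$ and $\cS(X)=\cS(\eta)$. So the origin is a solution. The Jacobian there is block triangular, with invertible diagonal blocks
\[
\mathrm{Id},\qquad 2A,\qquad 2\,d\cS(\eta)\zeta/\mu(s_0).
\]
The implicit function theorem gives solutions depending continuously on $(s,\nu,\rho)$. By~\eqref{eq:X} and its derivative, $X$ tends to $\eta$ in $C^2$.

If $\eta$ is not adjustable, omit $y_2$ and the third equation.
\end{proof}

We apply the lemma on compact sets of pairs $(s,\nu)$, or of values $s$ when the damping is not prescribed. Finitely many templates then suffice. Consequently the cells exist for all small $\rho$, with the uniform bounds
\begin{equation}\label{eq:unif}
\|X\|_{C^2}\lesssim1,\qquad|\kappa|\lesssim1 .
\end{equation}

\subsection{Periodic Motion on a Chain of Cells}

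For a large integer $K$ put $\rho=\sqrt{P/K}$ and $s_k=k\rho^2$. Join cells with data $(s_k,\rho)$, profiles $X_k$ and dampings $\nu_k$, for $k=0,\dots,K-1$. Near each junction both cells solve $\phi'=-\rho^2\mu(\rho^2\theta)Z(\phi)$. The result is therefore a $K$-periodic $C^2$ curve $\phi$ with $\alpha<0$, and
\begin{equation}\label{eq:dist}
\|\phi(\theta)-\bar q(\rho^2\theta)\|\le\rho\max_{k,\theta}\|X_k\|+O(\rho^2).
\end{equation}

As usual, $Y=\dot\theta^2$ turns~\eqref{eq:red} into a linear equation:
\[
Y'=-\kappa Y+f,\qquad f=\frac{2g(\phi)}{\rho^2\mu(\rho^2\theta)}>0 .
\]
If $\sum\nu_k>0$, it has the positive periodic solution (cf.~\cite[Proposition~4.1]{CM})
\begin{equation}\label{eq:Y}
Y(\theta)=\int_{-\infty}^\theta f(\vartheta)\exp\Bigl(-\int_\vartheta^\theta\kappa\Bigr)d\vartheta .
\end{equation}
Then $\dot\theta=\sqrt Y$ defines a trajectory with period $\tau=\int_0^KY^{-1/2}d\theta$ and phase $\sigma=\varsigma(\rho^2\theta)$. Along it,
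\begin{equation}\label{eq:acc}
\dot q=\rho X'\sqrt Y,\qquad\ddot q=\rho X''Y+\tfrac12\rho X'(f-\kappa Y),\qquad|u|\lesssim\rho^{-1}+\rho Y .
\end{equation}

One choice of dampings is especially useful. For $\lambda>0$ take
\begin{equation}\label{eq:nu}
\nu_k=2\lambda\,g(\bar q(s_k))/\mu(s_k).
\end{equation}
Let $\bar\kappa$ be the periodic step function equal to $\nu_k$ on $[k,k+1)$. Then $f=(1+O(\rho))\,\bar\kappa/(\lambda\rho^2)$. The function $\kappa-\bar\kappa$ integrates to zero over each cell, so its integral over any interval is at most $4\max|\kappa|$ in absolute value. Since $\int_{-\infty}^\theta\bar\kappa(\vartheta)\exp(-\int_\vartheta^\theta\bar\kappa)\,d\vartheta=1$, formula~\eqref{eq:Y} gives
\begin{equation}\label{eq:Yest}
\bigl|\ln(\lambda\rho^2Y)\bigr|\le4\max|\kappa|+O(\rho).
\end{equation}
This estimate remains uniform as $\lambda\to0$.

The chain may intersect itself, so one more step is needed to meet Definition~\ref{def:vhc}.

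\begin{lem}\label{lem:embed}
Let $n\ge3$ and $\sum\nu_k>0$. There are periodic trajectories on controlled invariant VHCs whose period, distance from $q_*$ and peak inputs are arbitrarily close to those of the motion on the chain. They are exponentially orbitally stable under a feedback that linearizes $h(q)$.
\end{lem}

\begin{proof}
For $n\ge3$, smooth embeddings of the circle are dense in $C^2(S^1,\R^n)$ \cite[Chapter~2]{Hirsch}. The conditions $\alpha<0$, $\gamma>0$ and $\int_0^K\kappa>0$ are open in $C^2$. The function~\eqref{eq:Y}, the period and the inputs depend continuously on $\phi\in C^2$. We may thus replace $\phi$ by a nearby smooth embedding, with image $\mathcal C$.

Such a curve is a regular zero set $h^{-1}(0)$. For $n\ge4$ this holds because $\mathcal C$ is ambient isotopic to a round circle \cite[Chapter~8]{Hirsch}. For $n=3$, take polar coordinates $(\varrho,\vartheta)$ on the discs of a tubular neighborhood with the Seifert framing~\cite{Rolfsen}. The angle $\vartheta$ extends to a smooth circle-valued map on $\R^3\setminus\mathcal C$. Extend $\varrho$ to a smooth positive function there and put $h=\varrho(\cos\vartheta,\sin\vartheta)$.

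Since $\alpha\ne0$, the line $\ker dh$ is transverse to $D$. So $dh\,M^{-1}B$ is invertible near $\mathcal C$, and a smooth feedback imposes $\ddot y+\dot y+y=0$ there for $y=h(q)$. It makes $\Gamma$ invariant. The monodromy matrix of the periodic orbit is block triangular. Its nontrivial multipliers are those of this stable linear equation and $\exp(-\int_0^K\kappa)<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Non-involutivity forces $n\ge3$, so Lemma~\ref{lem:embed} applies. It suffices to build chains with distance less than $\eps$, period less than $T$ and the stated input bounds.

We first produce templates. By compactness, every $D_q$ with $q\in\cP$ contains orthonormal vectors $v_1,v_2$ with $\Omega_q(v_1,v_2)\gtrsim1$. Place in their span a fixed planar loop of nonzero signed area, supported in $(0,\frac12)$. After orienting and scaling it, we get a \emph{basic} template with $|\cS|\lesssim1$.

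Now add an excursion $\zeta=\chi v$, where $v\in D_q$ and $\chi\ne0$ is a smooth function supported in $(\frac12,1)$. This leaves $\cA$ unchanged and adds $S_q(v)\int\chi'^2$ to $\cS$. If $S_q(v)\ne0$, the new template is adjustable in the direction $\zeta$. Hence, if $S_q$ takes a positive value on $D_q$, every value of $\cS$ above the basic one is attained by an adjustable template. If $S$ is indefinite at $q$, two excursions with disjoint supports attain every real value.

In each case below the prescribed dampings lie in a fixed bounded range. By~\eqref{eq:unif} and~\eqref{eq:dist}, we can choose $K\asymp\eps^{-2}$ so that the distance is less than $\eps$. Then $\rho\asymp\eps$.

(a) Use~\eqref{eq:nu} with $0<\lambda\le1$. By~\eqref{eq:Yest}, $Y\asymp\lambda^{-1}\eps^{-2}$. Thus
\begin{equation}\label{eq:tradeoff}
\tau\lesssim\sqrt\lambda/\eps,\qquad\max|u|\lesssim1/(\lambda\eps).
\end{equation}
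Take $\lambda=\min(1,c_1\eps^2T^2)$ with $c_1>0$ small.

(c) Fix $\lambda$ so large that $\lambda g(q)$ exceeds the basic value of $\cS$ at every $q\in\cP$. Adjustable templates with $\cS=\lambda g(q)$ then exist, so~\eqref{eq:nu} can be imposed. The bounds~\eqref{eq:tradeoff} hold with this fixed $\lambda$.

(b) Choose a nontrivial closed interval $E$ such that $S$ is indefinite on $\bar q(E)$. For $s_k\notin E$, use basic templates without prescribing the damping. These dampings are $O(1)$. A fixed positive fraction of the $s_k$ lie in $E$. Giving their cells a common damping of size $O(1)$, we can make $\sum\nu_k$ equal to any $\lambda\in(0,1]$. By periodicity, \eqref{eq:Y} becomes
\[
Y(\theta)=\frac1{1-e^{-\lambda}}\int_{\theta-K}^\theta f(\vartheta)\exp\Bigl(-\int_\vartheta^\theta\kappa\Bigr)d\vartheta .
\]
Here $f\asymp K$ and $|\kappa|\lesssim1$, so $|\ln(\lambda Y)|\lesssim K$. Hence $\tau\le e^{c_2K}\sqrt\lambda$ and $\max|u|\le e^{c_2K}/\lambda$ for some $c_2>0$. Take $\lambda=\min(1,T^2e^{-3c_2K})$. \qed

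\section{Examples}\label{sec:examples}

\subsection{The Exact Constant for the PVTOL Aircraft}\label{sec:pvup}

For~\eqref{eq:pvtol}, the plane $D_q$ has the basis $v_1=(\mathbf e,0)$, $v_2=(0,0,1)$. We find $S(av_1+bv_2)=ab$ and $\Omega(v_2,v_1)=1$, so Theorem~\ref{thm:upper}(a) applies to every singular oscillation. To reach the constant in~\eqref{eq:pvlow}, we alternate translations at full thrust with rotations.

\begin{proof}[End of the proof of Proposition~\ref{prop:pvtol}]
Fix $\delta_1>0$ and divide $[0,1]$ into $j+2$ equal slots. Let a smooth function $a$ pass successively through the values $0,1,-1,1,\dots,\pm1,0$. It is monotone in each slot and constant near the ends of each slot. Smoothing a bang-bang profile, we can arrange $|a''|\le(8+\delta_1)(j+2)^2$. Choose a smooth $b$ with $|b|\le1$ that vanishes near $0$ and $1$ and equals $-\operatorname{sign}a'$ wherever $a'\ne0$.

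At every configuration, the loop $\eta=av_1+bv_2$ satisfies
\[
\|\eta\|\le1,\qquad S(\eta')=a'b'\equiv0,\qquad\cA(\eta)=-\int_0^1ba'\,d\theta=2j+2=:A .
\]
It is adjustable with $\zeta=av_2$, because $\int aa'=0$ and $\int a'^2>0$. Fix $j$ so large that $\max|a''|\le(2+\delta_1)A^2$.

Next choose a smooth $T_*$-periodic function $H>\max(p_*,0)$ with $\int_0^{T_*}H<\ell_*+\delta_1$. Let $\varsigma$ be the inverse of $t\mapsto A^{-1}\int_0^tH$. Then $\omega(\bar q)\bar q'<A$, as required, and $AP<\ell_*+\delta_1$.

Now fix a small $\delta>0$. The constants below may depend on the preceding choices, but not on $\delta$. Apply Lemma~\ref{lem:cell} to the pairs $(s,0)$. For all sufficiently small $\rho,\lambda\le\delta$ we obtain a chain with the dampings~\eqref{eq:nu}. Each $X_k$ is $\delta$-close in $C^2$ to the template at a point within $\delta$ of $\bar q(s_k)$. By~\eqref{eq:kappa}, $\kappa=O(\delta)$. By~\eqref{eq:dist} and~\eqref{eq:Yest}, the distance is at most $(1+O(\delta))\rho$, and
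\[
Y=\frac{1+O(\delta)}{\lambda\rho^2},\qquad\tau=(1+O(\delta))\frac{P\sqrt\lambda}{\rho}.
\]
When $\eps$ and $\eps T$ are small enough, we may take $\rho=(1-O(\delta))\eps$ and $\sqrt\lambda=(1-O(\delta))\rho T/P$, so that the distance is less than $\eps$ and $\tau<T$. Then $Y=(1+O(\delta))P^2\eps^{-4}T^{-2}$. Since $f=O(\lambda)Y$, formula~\eqref{eq:acc} gives
\[
|u_1|\le1+|\ddot r|\le1+(1+O(\delta))\,\frac{(2+\delta_1)(\ell_*+\delta_1)^2}{\eps^3T^2}.
\]
Apply Lemma~\ref{lem:embed}. Letting first $\eps,\eps T\to0$, then $\delta\to0$ and then $\delta_1\to0$, we get $\limsup\eps^3T^2U\le2\ell_*^2$. Together with~\eqref{eq:pvlow}, this proves the limit.
\end{proof}

\subsection{One Oscillation, Four Regimes}

Take $q=(x,y,z)$, $M=\mathrm{Id}$, $C=0$, $G=(0,0,1)^\top$ and
\[
B=\begin{pmatrix}1&0\\0&1\\-2x&-k_0x-k_1(x)y\end{pmatrix},\qquad
B_\perp=\bigl(2x,\ k_0x+k_1(x)y,\ 1\bigr).
\]
For every constant $k_0$ and smooth function $k_1$, the curve $q_*=(\cos t,0,-\frac12\cos^2t)$ is a singular oscillation with input $(-\cos t,0)$. Its reduced dynamics, with $\theta=x$, are $\theta\ddot\theta-\dot\theta^2+1=0$. These are also the reduced dynamics of the tic-toc maneuver.

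The components $(v_x,v_y)$ are coordinates on $D_q$, and along $\cP$,
\[
S(v)=2v_x^2+k_0v_xv_y+k_1(x)v_y^2,\qquad\Omega=k_0\,dx\wedge dy .
\]
For fixed $T$ and small $\eps$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following.
\begin{center}
\begin{tabular}{ccl}
$k_0$&$k_1(x)$&least effort of a substitute\\\hline
$1$&$0$&$\Theta(\eps^{-3})$\\
$1$&$x^2$&$\exp\Theta(\eps^{-2})$\\
$1$&$1$&none exists; a period of order $\eps^{-1}$ is necessary and sufficient\\
$0$&$0$&none exists, whatever the period
\end{tabular}
\end{center}
Thus the price of controlled invariance is not determined by the oscillation, its input and its reduced dynamics.

\section{Discussion on Related Work}\label{sec:disc}

The closest result is \cite[Theorem~2]{Surov}, which corresponds to $\eps=0$. Lemma~\ref{lem:sign} is a short consequence of it. To our knowledge, the bounds for $\eps>0$, the exponential regime and the constant in Proposition~\ref{prop:pvtol} are new.

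Several ingredients have earlier sources. Consolini and Maggiore~\cite{CM} generate VHCs from a differential equation with a prescribed transversal component, and Otsason and Maggiore~\cite{OM} develop this idea for general systems~\eqref{eq:sys}. Equation~\eqref{eq:X} is a generator of that kind. The stable limit cycle~\eqref{eq:Y} is the one found in \cite[Proposition~4.1]{CM}.

Uniform approximation by curves transverse to a contact distribution is classical \cite[Section~3.3]{Geiges}. The count of $\eps^{-2}$ loops of size $\eps$ is familiar from the complexity of nonholonomic motion planning, studied by Jean~\cite{Jean} and, in corank one, by Romero-Mel\'endez, Gauthier and Monroy-P\'erez~\cite{RGM}. Those results are kinematic. Here the speed along the curve is dictated by~\eqref{eq:red}. This is the source of the term $\eps^{-1}$, of the minimal period and of the exponential regime.

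Up to a constant factor, the restriction of $S$ to $D$ is the quadratic form of symmetric products used by Bullo and Lewis~\cite{BL}. Conditions on these products allow approximate tracking of arbitrary curves by oscillatory inputs; see \cite[Theorem~12.26]{BL} and~\cite{BS}. In that setting the reference is infeasible, and the approximating trajectory is unrestricted. In ours the reference is feasible with bounded input, and the entire growth of the effort is caused by Definition~\ref{def:vhc}.

\section{Concluding Remarks}\label{sec:concl}

The exclusion found in~\cite{Surov} cannot be removed by a small and inexpensive change of the planned motion. For every singular oscillation and fixed $T$, a substitute of accuracy $\eps$ needs a mean effort of order at least $\eps^{-3}$. With unlimited time it still needs order $\eps^{-1}$. The PVTOL aircraft shows that neither exponent can be increased in general.

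Some cases remain open. Theorem~\ref{thm:lower}(a) needs no assumption on $S$ or $\Omega$, but we have not found the exact order in degenerate cases, for example when $\Omega$ vanishes on $D$ at isolated points of $\cP$. The exact constant is established only for the PVTOL thrust, with unrestricted torque and $\eps T\to0$. Finally, our lower bounds concern a single static constraint, and do not cover switched or dynamic VHCs.

\end{document}
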